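\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\Hmin}{\lambda_{\min}(H)}
\newcommand{\ones}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title{Zero training loss as a consequence of one Kaczmarz sweep}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benson, Damle, and Townsend showed that a wide two-layer network with random hidden weights can be trained to zero loss by gradient descent on its last layer. Their proof rests on a matrix Chernoff inequality. We give a short, self-contained proof of their theorem. First, we replace matrix concentration by the expansion of one square and Markov's inequality: a Kaczmarz sweep through the random features shrinks every fixed vector in mean square, yet it cannot move a vector orthogonal to all of the features. Second, this argument lowers the sufficient width by more than a factor of ten, and we show that the resulting leading constant is optimal. Lastly, although the theorem does not need them, we recover the eigenvalue bounds used in the original proof from the same sweep with a complex step size.
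\end{abstract}

\section{Introduction}
\label{sec:introduction}

Wide neural networks can fit their training data exactly, even when the labels are random~\cite{zhang}. The simplest setting in which to study this is the random features regime~\cite{rahimi}, where the hidden weights are drawn once and only the last layer is trained. Training is then a linear least-squares problem, and all labels can be fit precisely when the matrix of features has full row-rank.

Oymak and Soltanolkotabi~\cite[Sect.~3]{oymak} gave a width that ensures this for Gaussian weights. For weights on the sphere, the main theorem of Benson, Damle, and Townsend~\cite[Thm.~4.3]{bdt} states that width $10nC^2\log(2n/\delta)/\Hmin$ suffices with probability at least $1-\delta$, and that gradient descent started at zero converges to the least-norm interpolant. Here, $n$ is the number of data points, $C$ bounds the activation function, and $H$ is the Gram matrix at infinite width. They obtain the rank by bounding the smallest eigenvalue of the finite width Gram matrix with a matrix Chernoff inequality. The same route is taken for general bounded random vectors in~\cite[Fact~4.1]{troppfaces}. The difficulty lies in that inequality, whose standard proofs combine the matrix Laplace transform with either the Golden--Thompson inequality~\cite{aw} or Lieb's concavity theorem~\cite{tropp}.

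In this paper, we prove the whole theorem using only elementary linear algebra and Markov's inequality. In Section~\ref{sec:model}, we multiply together one rank-one perturbation of the identity for each neuron. The product is small in mean square, but it fixes a unit vector whenever the feature matrix is rank-deficient. In Section~\ref{sec:training}, a few lines on the normal equations finish the proof. The complete argument consists of Lemmas~\ref{lem:rank} and~\ref{lem:gd} and Theorem~\ref{thm:main}, and it works at the smaller width $nC^2\log(n/\delta)/\Hmin$.

The ingredients are classical. Our estimate for a single factor is the one behind Strohmer and Vershynin's analysis of the randomized Kaczmarz method~\cite{sv}. There, a system is assumed to have full rank and the iteration is shown to contract. We use the contraction to deduce that the sampled system has full rank. The convergence of gradient descent is the standard fact about the Landweber iteration~\cite{landweber}, and we include its proof for completeness.

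The closest elementary arguments that we know of follow the span of the samples as it grows. This idea appears in work on sampling from matroids~\cite{ccv,karger}. Becchetti, Russo, and Skorupinski~\cite{brs} combine it with a scalar Chernoff bound to treat positively homogeneous activation functions, with a width that depends on the angular separation of the data instead of on $\Hmin$. A recent paper on matrix completion~\cite[Sect.~3]{completion} shows that the expected codimension decays geometrically under leverage score sampling. It does not consider the present theorem, but its argument can be adapted to it. We compare the two approaches in Remark~\ref{rem:span}.

Two further results, neither of which is used in the proof, show that the simplification loses nothing. Section~\ref{sec:sharp} gives networks for which the leading constant in our width cannot be reduced. (That constant could also be extracted from a limiting case of the matrix Chernoff inequality.) Appendix~\ref{sec:appendix} derives the eigenvalue bounds of~\cite[Lem.~2.4]{bdt} from the same product of matrices.

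\section{A two-layer network with random features}
\label{sec:model}

We use the notation of~\cite{bdt}. The columns of $X\in\R^{d\times n}$ are unit vectors $x_1,\ldots,x_n$, and $y\in\R^n$ holds their labels. The activation function $\gamma$ is continuous, acts entrywise, and satisfies $|\gamma|\leq C$ on $[-1,1]$. The columns $w_1,\ldots,w_m$ of $W\in\R^{d\times m}$ are independent and uniformly distributed on the sphere $\bbS^{d-1}$. Training the last layer means minimizing
\begin{equation}
\label{eq:loss}
f(\alpha)=\frac12\|Z\alpha-y\|_2^2,\qquad Z=\frac{1}{\sqrt m}\gamma(X^TW)\in\R^{n\times m},
\end{equation}
over $\alpha\in\R^m$.

\subsection{Infinite width}
The Gram matrix at width $m$ and its limit as $m\to\infty$ are
\begin{equation}
\label{eq:H}
\hH=ZZ^T,\qquad H=\bbE\!\left[\gamma(X^Tw_1)\gamma(X^Tw_1)^T\right].
\end{equation}
We assume that $\Hmin>0$, and we set
\[
g_k=\frac{\gamma(X^Tw_k)}{C\sqrt n}\in\R^n,\qquad p=\frac{\Hmin}{nC^2}.
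\]
The vectors $g_1,\ldots,g_m$ are independent, and they are the columns of $Z$ up to a common scaling. By the definitions of $C$ and $H$,
\begin{equation}
\label{eq:facts}
\|g_k\|_2\leq1\qquad\text{and}\qquad \bbE\,(g_k^Tu)^2=\frac{u^THu}{nC^2}\geq p\|u\|_2^2\quad\text{for all } u\in\R^n.
\end{equation}
In particular, $0<p\leq 1$. We need nothing else about the network.

\subsection{Finite width}
Consider one sweep of a relaxed Kaczmarz method through the equations $g_k^Tu=0$. It multiplies the starting vector by
\begin{equation}
\label{eq:M}
M=(I-g_mg_m^T)\cdots(I-g_1g_1^T).
\end{equation}
The Frobenius norm of this matrix detects rank deficiency.

\begin{lemma}
\label{lem:rank}
For every width $m$, we have $\Pr\{\rank Z<n\}\leq n(1-p)^m$.
\end{lemma}
\begin{proof}
For a fixed $u\in\R^n$, expanding the square and using~\eqref{eq:facts} gives
\[
\bbE\,\|(I-g_kg_k^T)u\|_2^2=\|u\|_2^2-\bbE\!\left[(2-\|g_k\|_2^2)(g_k^Tu)^2\right]\leq(1-p)\|u\|_2^2.
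\]
Each factor in~\eqref{eq:M} is independent of those to its right, so $m$ applications of this bound give $\bbE\|Mu\|_2^2\leq(1-p)^m\|u\|_2^2$. Summing over the standard basis vectors, $\bbE\|M\|_F^2\leq n(1-p)^m$.

If $\rank Z<n$, then some unit vector $v$ is orthogonal to every $g_k$. Hence $Mv=v$ and $\|M\|_F^2\geq1$. By Markov's inequality, this has probability at most $n(1-p)^m$.
\end{proof}

\begin{remark}
\label{rem:span}
The argument of~\cite[Sect.~3]{completion} adapts to a second short proof of Lemma~\ref{lem:rank}. Condition on $g_1,\ldots,g_{k-1}$, and let $P$ project onto the orthogonal complement of their span. Then $g_k$ leaves the span with probability at least $\bbE\|Pg_k\|_2^2\geq p\rank P$, so the expected codimension contracts by a factor of $1-p$. The proof above dispenses with the evolving subspace, its projector, and the conditional probability of leaving it. It estimates only the second moment of an explicit product. That product also controls the eigenvalues of $\hH$ (see Appendix~\ref{sec:appendix}), which a count of dimensions does not.
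\end{remark}

\section{Training loss}
\label{sec:training}

\subsection{Convergence of gradient descent}
The rest of the proof is deterministic and makes no assumption on the rank of $Z$. If $Z=0$, we read $2/\lambda_{\max}(\hH)$ as $\infty$.

\begin{lemma}
\label{lem:gd}
The function $f$ in~\eqref{eq:loss} has a unique minimizer $\alpha^\star$ of least norm. If $0<\eta<2/\lambda_{\max}(\hH)$, then the gradient descent iterates
\begin{equation}
\label{eq:gd}
\alpha^{(0)}=0,\qquad \alpha^{(k+1)}=\alpha^{(k)}-\eta Z^T(Z\alpha^{(k)}-y)
\end{equation}
converge to $\alpha^\star$.
\end{lemma}
\begin{proof}
The symmetric matrix $Z^TZ$ maps $S=\range(Z^T)=(\ker Z)^\perp$ into itself. Its eigenvalues on $S$ are positive and at most $\|Z\|_2^2=\lambda_{\max}(\hH)$. Therefore, the normal equations $Z^TZ\alpha=Z^Ty$ have a solution $\alpha^\star\in S$. The minimizers of $f$ form the set $\alpha^\star+\ker Z$, and $\alpha^\star$ is its unique shortest element because $\alpha^\star\perp\ker Z$. Finally,~\eqref{eq:gd} gives
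\[
\alpha^\star-\alpha^{(k)}=(I-\eta Z^TZ)^k\alpha^\star,
\]
which tends to zero since the eigenvalues of $I-\eta Z^TZ$ on $S$ lie in $(-1,1)$.
\end{proof}

Together, the two lemmas give~\cite[Thm.~4.3]{bdt} with $10\log(2n/\delta)$ replaced by the smaller quantity $\log(n/\delta)$.

\begin{theorem}
\label{thm:main}
Suppose that we are given
\begin{itemize}
\item unit vectors $x_1,\ldots,x_n\in\R^d$ with labels $y_1,\ldots,y_n\in\R$;
\item a continuous $\gamma$, with $|\gamma|\leq C$ on $[-1,1]$, for which $H$ in~\eqref{eq:H} has $\Hmin>0$; and
\item a number $0<\delta<1$.
\end{itemize}
Draw the $m$ columns of $W$ independently and uniformly from $\bbS^{d-1}$, where
\begin{equation}
\label{eq:width}
m\geq nC^2\log(n/\delta)/\Hmin.
\end{equation}
Then, with probability at least $1-\delta$, the unique least-norm minimizer $\alpha^\star$ of~\eqref{eq:loss} satisfies $f(\alpha^\star)=0$. Moreover, for every realization of $W$ and every step size $0<\eta<2/\lambda_{\max}(\hH)$, gradient descent on $f$ started at zero converges to $\alpha^\star$.
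\end{theorem}
\begin{proof}
By Lemma~\ref{lem:rank} and~\eqref{eq:width}, $\Pr\{\rank Z<n\}\leq ne^{-pm}\leq\delta$. When $\rank Z=n$, the system $Z\alpha=y$ is solvable, so the minimum of $f$ is zero. The other assertions are Lemma~\ref{lem:gd}.
\end{proof}

\begin{remark}
The event $\rank Z=n$ does not involve $y$, so one draw of $W$ serves all labels at once. The Lipschitz continuity of $\gamma$ assumed in~\cite{bdt} plays no role, and the distinctness of the data points assumed there follows from $\Hmin>0$.
\end{remark}

\subsection{Failure at smaller widths}
\label{sec:sharp}
For general random vectors, the coupon collector's problem is the usual reason that a logarithm is needed (see, e.g.,~\cite{vershynin}). We now build this obstruction into a network that meets all the assumptions of~\cite{bdt}. It shows that the right-hand side of~\eqref{eq:width} cannot be multiplied by any constant less than one.

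\begin{proposition}
\label{prop:sharp}
For each prime $n\equiv1\pmod4$, there are $n$ distinct labeled points on $\bbS^1$ and a Lipschitz continuous $\gamma$, with $C=1+n^{-1/2}$ and $\Hmin>0$, such that the following holds. If $c,\delta\in(0,1)$ are fixed and
\[
m\leq c\,nC^2\log(n/\delta)/\Hmin,
\]
then $\Pr\{\min f=0\}\to0$ as $n\to\infty$ through these primes.
\end{proposition}
\begin{proof}
Let $\chi$ be the Legendre symbol modulo $n$, with $\chi(0)=0$, and let $\ones$ be the vector of ones. We use the classical facts~\cite{paley} that the $n\times n$ matrix $Q_{ij}=\chi(i-j)$ is symmetric and satisfies $Q\ones=0$ and $Q^2=nI-\ones\ones^T$. Set $a_j=\chi(j)+n^{-1/2}$ and $A_{ij}=a_{i-j}$. Then
\[
a_{-j}=a_j,\qquad |a_j|\leq C,\qquad AA^T=nI,\qquad A\ones=\sqrt n\,\ones.
\]
Thus the columns of $A$ form a basis, and all of them are needed to represent $\ones$. We take $y=\ones$ and place $x_i$ at angle $2\pi i/n$.

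Let $\epsilon=n^{-2}$. Define $\psi(t)=a_j$ when $|t-j|\leq(1-\epsilon)/2$ for an integer $j$, and interpolate linearly across the gaps. Since $\psi$ is even and $n$-periodic, the formula $\gamma(\cos(2\pi t/n))=\psi(t)$ defines $\gamma$ on $[-1,1]$, and we extend it by constants. It is Lipschitz continuous because $\psi$ is piecewise linear and is constant near $t=0$ and $t=n/2$.

Write the angle of $w_k$ as $2\pi t_k/n$, and let $j_k$ be the integer nearest to $t_k$, modulo $n$. The $j_k$ are independent and uniform. Given $j_k$, the number $t_k$ lies in a gap with probability $\epsilon$, and otherwise $\gamma(X^Tw_k)$ is column $j_k$ of $A$. Hence $H\succeq(1-\epsilon)AA^T/n=(1-\epsilon)I$, and so $m\leq(c+o(1))\,n\log n$.

Let $N$ count the residues that do not occur among $j_1,\ldots,j_m$. Zero loss requires that $N=0$ or that some $t_k$ lies in a gap. The latter has probability at most $m\epsilon\to0$. For the former, $\bbE N=n(1-1/n)^m\geq n^{1-c-o(1)}\to\infty$. The indicators that sum to $N$ are pairwise negatively correlated, since $1-2/n\leq(1-1/n)^2$, so the variance of $N$ is at most $\bbE N$. Chebyshev's inequality gives $\Pr\{N=0\}\leq1/\bbE N\to0$.
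\end{proof}

\section{Conclusions}
Reaching zero training loss with random features depends only on the rank of the feature matrix, and one Kaczmarz sweep certifies that rank. This reduces the theorem of Benson, Damle, and Townsend to a second moment calculation and the normal equations, and it gives the best possible leading constant. The calculation uses only independence and~\eqref{eq:facts}, so it applies equally to other weight distributions and feature maps that satisfy those two bounds.

\appendix

\section{Supplementary material: eigenvalue bounds}
\label{sec:appendix}

The original proof passes through bounds on the extreme eigenvalues of $\hH$~\cite[Lem.~2.4]{bdt}. They are not part of the theorem, but they bound the condition number of $\hH$ and hence the speed of gradient descent. Here we recover them, with the same constants, by giving the sweep~\eqref{eq:M} a complex step size. Passing from a product of matrices to their sum by complex interpolation is an idea of Sutter, Berta, and Tomamichel~\cite{sbt}, which was applied to Chernoff bounds in~\cite{glss}.

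We need only Hadamard's three-circles theorem: for a non-zero polynomial $F$, the function $\phi(x)=\log\max_{|z|=e^x}|F(z)|$ is convex on $\R$.

\begin{lemma}
\label{lem:poly}
Let $F$ be a real polynomial of degree at most $D$ with $F(1)=1$ and $|F(z)|\leq1$ for $|z|=1$. Then, for every $\tau>0$,
\[
\tau^{F'(1)}\leq(D+1)\int_0^1\big|F(\sqrt\tau\,e^{2\pi i\theta})\big|^2\,d\theta.
\]
\end{lemma}
\begin{proof}
Since $\phi$ is convex and $\phi(0)=0$, we have $\phi(x)\geq\phi(\epsilon x)/\epsilon\geq\epsilon^{-1}\log|F(e^{\epsilon x})|$ for $0<\epsilon<1$. Letting $\epsilon\to0$ gives $\phi(x)\geq xF'(1)$. With $e^{2x}=\tau$, this says that $\tau^{F'(1)}\leq\max_{|z|^2=\tau}|F(z)|^2$. The Cauchy--Schwarz inequality, applied to the $D+1$ terms of $F$, and Parseval's identity bound this maximum by the stated right-hand side.
\end{proof}

\begin{proposition}
Let $0<\delta<1$ and $m\geq10nC^2\log(2n/\delta)/\Hmin$. With probability at least $1-\delta$, both $\lambda_{\min}(\hH)>\Hmin/2$ and $\lambda_{\max}(\hH)<2\lambda_{\max}(H)$ hold.
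\end{proposition}
\begin{proof}
We treat the two bounds together by letting $(\lambda,\tau)$ stand for either $(\lambda_{\min},1/2)$ or $(\lambda_{\max},2)$. Set $q=\lambda(H)/(nC^2)\geq p$ and $s=\lambda\big(\sum_kg_kg_k^T\big)=m\lambda(\hH)/(nC^2)$. For $z\in\mathbb C$, define
\[
M(z)=\big(I+(z-1)g_mg_m^T\big)\cdots\big(I+(z-1)g_1g_1^T\big).
\]
Expanding the square and using $\|g_k\|_2\leq1$ gives
\[
\big\|\big(I+(z-1)g_kg_k^T\big)u\big\|_2^2\leq\|u\|_2^2+(|z|^2-1)\,|g_k^Tu|^2,\qquad u\in\mathbb C^n.
\]
Therefore, $\|M(z)\|_2\leq1$ when $|z|=1$. When $|z|^2=\tau$, the argument of Lemma~\ref{lem:rank} gives
\[
\bbE\|M(z)\|_F^2\leq n\big(1+(\tau-1)q\big)^m\leq K,\qquad K=ne^{(\tau-1)qm}.
\]

Let $v$ be a real unit eigenvector of $\sum_kg_kg_k^T$ for the eigenvalue $s$. The polynomial $F(z)=v^TM(z)v$ has degree at most $m$ and satisfies $F(1)=1$, $F'(1)=s$, and $|F(z)|\leq\|M(z)\|_2\leq\|M(z)\|_F$. Take $\ell$ independent copies of $W$, with corresponding $s_j$, $M_j$, and $F_j$. Lemma~\ref{lem:poly} applied to $F_1\cdots F_\ell$ shows that
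\[
\tau^{s_1+\cdots+s_\ell}\leq(\ell m+1)\int_0^1\prod_{j=1}^\ell\big\|M_j(\sqrt\tau\,e^{2\pi i\theta})\big\|_F^2\,d\theta.
\]
Taking expectations gives $(\bbE\,\tau^s)^\ell\leq(\ell m+1)K^\ell$. Taking $\ell$th roots and letting $\ell\to\infty$ gives $\bbE\,\tau^s\leq K$.

In either case, the claimed bound on $\lambda(\hH)$ fails exactly when $\tau^s\geq\tau^{\tau qm}$. By Markov's inequality, this has probability at most
\[
ne^{-(\tau\log\tau-\tau+1)qm}\leq ne^{-pm/10}\leq\delta/2,
\]
because $\tau\log\tau-\tau+1>1/10$ for both values of $\tau$. A union bound completes the proof.
\end{proof}

\end{document}
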